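# Global optimality beyond tight relaxations in the optimal control of electrified vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract—** The speed and power split of a series hybrid vehicle can be optimized by a convex relaxation when battery losses are small. With the engine off, the known condition limits these losses to the auxiliary load $P_A$. We show that aerodynamic drag raises the limit for global optimality to $(\sqrt{P_A}+\sqrt{4P_{\rm air}/3})^2$, up to explicit corrections for efficiencies and the speed band, where $P_{\rm air}$ is the drag power at the lowest allowed speed. The result concerns finely sampled problems in which the electric machine, rather than the battery, limits electric operation. It certifies KKT points that meet conditions on engine operation and switching and, for heavy charging, on braking capacity. For discharging, the constant $4/3$ is optimal and, under further a priori assumptions, a sequence of second-order cone programs converges linearly to the global minimum.

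## I. INTRODUCTION

Convex optimization is an established tool for the energy management of hybrid vehicles [1], [2], and it has been extended to the joint control of speed and power split [3], [4]. In this extension, known as forward simulation, the time per unit distance is allowed to exceed the inverse speed. The relaxed vehicle can exploit the extra time to draw battery energy more slowly, so the relaxation need not be tight.

Murgovski, Johannesson, Hu, Egardt and Sjöberg [5, Proposition 2] exclude this behavior when battery losses are at most the auxiliary load plus an idling term. The idling term vanishes with the engine off, and their a priori condition then fails for their own example.

Later exactness results cover train control [6], power-limited speed planning [7], networks of convex monotone converters [8], and a time-domain model without position-dependent slope [9]. Global optimality for a time-domain eco-driving model is studied in [10]. To our knowledge, these results do not cover the problem of [5] when battery losses make its relaxation inexact.

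This paper treats that regime for sufficiently fine sampling, assuming that the battery power limits do not bind with the engine off. Proposition 1 replaces the engine-off threshold of [5] by a larger one. It permits active limits on speed, battery energy and machine force, but requires conditions at engine switches and, for heavy charging, on braking capacity. Proposition 2 shows that its constant is sharp for discharging. Proposition 3 gives a linearly convergent convex method when the old threshold is exceeded only in discharging, the generator cannot saturate, and the speed is prescribed at any engine restart. The method needs several convex problems rather than one, and the engine-on threshold is unchanged.

The proofs use four classical tools: a Lyapunov-type bound on the second variation [11], a mountain-pass argument [12], inner convex approximation [13], and the derivation of a linear rate from an error bound [14].

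## II. VEHICLE MODEL AND PROBLEM FORMULATION

### A. Sampled problem

We use the model of [5, Sec. IV], with $N$ Euler steps of length $h$. Energies, forces and powers are divided by the vehicle mass.

The states are the kinetic energy $e_i=v_i^2/2$ and the battery energy $E_i$. The controls $z_i,f_i,g_i$ are the forces of the electric machine (EM), the battery and the engine generator unit (EGU). The battery power $P_{B,i}=f_iv_i$ causes the loss $kP_{B,i}^2$. Put

$$y(e)=\frac1{\sqrt{2e}},\qquad \ell(e)=\frac{3}{2v_r}-\frac{e}{v_r^3},\qquad D(z)=b+\max\{d_-z,d_+z\}.$$

Here $\ell$ linearizes $y$ at the reference speed $v_r$ and is assumed positive on the speed band. The function $D$ is the electrical demand of the EM, with $b\ge0$ and $0<d_-\le1\le d_+$. The problem is

$$\min\ J=h\sum_{i=0}^{N-1}\big(a_0\sigma_iy(e_i)+a_1g_i\big)+a_B(E_0-E_N)\tag{1a}$$

subject to

$$h\sum_{i=0}^{N-1} y(e_i)\le t_{\max},\tag{1b}$$

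$$E_{i+1}\le E_i-hf_i,\tag{1c}$$

$$D(z_i)+P_Ay(e_i)+kf_i^2/y(e_i)\le f_i+g_i,\tag{1d}$$

$$e_{i+1}\le(1-hc)e_i+h(z_i-\gamma_i),\tag{1e}$$

$$\frac{z_i}{\ell(e_i)}\in[P_{M\min},P_{M\max}],\quad \frac{f_i}{\ell(e_i)}\in[P_{B\min},P_{B\max}],\quad \frac{g_i}{\ell(e_i)}\in[0,\sigma_iP_{G\max}],\tag{1f}$$

$$v_i\in[v_{\min},v_{\max}],\qquad E_i\in[E_{\min},E_{\max}],\qquad E_N\ge E_f.\tag{1g}$$

The engine states $\sigma_i\in\{0,1\}$, the slope and rolling forces $\gamma_i$, and $E_0$ are given. The speed is prescribed at nodes $0$ and $N$, and optionally at nodes where the engine starts. The drag force is $ce_i$, and the slack in (1e) is friction braking. We take $c,k,P_A,a_1,v_{\min}>0$ and $a_0,a_B\ge0$. The EM and battery ranges contain zero in their interiors.

The case $a_B=0$, $E_f=E_0$ is the problem of [5]. Writing the battery equation and its terminal condition as inequalities does not change the optimal value, since a surplus can be removed by charging less, which preserves (1d).

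### B. Electric operation

A step with $\sigma_i=0$ is *electric*, and a maximal sequence of consecutive electric steps is an *electric interval*. On such a step the battery must deliver the terminal power $Q=P_A+vD(z)$, which takes the internal power

$$P_B=\phi(Q)=\frac{1-\sqrt{1-4kQ}}{2k}.$$

The engine-off condition of [5] is $|P_B|\le P_c:=\sqrt{P_A/k}$. We assume throughout that, for all admissible speeds and EM forces:

1) $4kQ<1$, and the force $y(e)\phi(Q)$ respects the battery limits;
2) $\phi(Q)<P_c$ when $z=0$.

By 1), we may substitute $f_i=y(e_i)\phi(Q_i)$ on electric steps and remove (1d) and the battery force limits there.

Let $\mu=\phi'(Q)=1/(1-2kP_B)$ and

$$\alpha(\mu)=\max_{Q}\{\mu(Q-P_A)-\phi(Q)\}=\frac{(\mu-1)^2}{4k\mu}-\mu P_A.$$

At corresponding values of $\mu$, $Q$ and $P_B$,

$$\alpha=\mu(kP_B^2-P_A),\qquad \alpha'=Q-P_A,\qquad \phi''=1/\alpha''=2k\mu^3.\tag{2}$$

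Thus the engine-off condition of [5] reads $\alpha(\mu)\le0$.

## III. GLOBAL OPTIMALITY IN FORWARD SIMULATION

### A. Prices

Form the Lagrangian $L$ with nonnegative multipliers $\lambda$ for (1b), $\omega_i$ for (1c), and $h\nu_i$ for (1d) on engine-on steps. The other constraints define a polytope $\mathcal X$. A point is *stationary* if no feasible direction in the polytope has a negative directional derivative. A *KKT point* is a feasible point that is stationary for $L$, with complementary multipliers. It solves (1) if it minimizes $L$ over $\mathcal X$.

For later use, we allow an extra term $h\omega_i\tau_ie_i$ in $L$ on each electric step. At a stationary point $x$, linear programming duality gives multipliers $p_i\ge0$ for (1e) and $h\xi_i^\pm\ge0$ for the upper and lower EM limits. Let $-q_i$ be the derivative in $e_i$ of all terms of step $i$, including the multiplier terms. On electric steps,

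$$p_i\in\omega_i\mu_i\,\partial D(z_i)+\xi_i^+-\xi_i^-,\tag{3}$$

$$\frac{p_i-q_i}{h}=cp_i-\frac{A_i}{v_i^3}+\omega_i\tau_i+\frac{\xi_i^+P_{M\max}+\xi_i^-|P_{M\min}|}{v_r^3},\tag{4}$$

where $A_i=\lambda-\omega_i\alpha(\mu_i)$. On engine-on steps put $A_i=\lambda+a_0+\nu_i(P_A-kP_{B,i}^2)$. Stationarity in $E_i$ gives

$$E_i<E_{\max}\ \Rightarrow\ \omega_i\le\omega_{i-1},\qquad E_i>E_{\min}\ \Rightarrow\ \omega_i\ge\omega_{i-1}.\tag{5}$$

For $\tilde x\in\mathcal X$, write $u_i=\tilde e_i-e_i$ and $B(\tilde e,e)=y(\tilde e)-y(e)-y'(e)(\tilde e-e)\ge0$. Expansion about $x$ gives

$$L(\tilde x)-L(x)=G_E+\sum_{i=1}^{N-1}(p_{i-1}-q_i)u_i+\sum_{i=0}^{N-1}\big(G_i+hA_iB(\tilde e_i,e_i)\big).\tag{6}$$

The term $G_E$ collects the battery energies. Both $G_E$ and the node terms $(p_{i-1}-q_i)u_i$ are nonnegative by stationarity. Each $G_i$ is a sum of nonnegative terms:

- multipliers times the slacks of (1e) and (1f);
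- a multiple of the excess of $D$ over a supporting line;
- on an engine-on step, $h\nu_ik(\tilde f_i-P_{B,i}y(\tilde e_i))^2/y(\tilde e_i)$;
- on an electric step, $h\omega_iy(\tilde e_i)[\phi(\tilde Q_i)-\phi(Q_i)-\mu_i(\tilde Q_i-Q_i)]$.

Hence only steps with $A_i<0$ can prevent global optimality. On such steps, (4) makes the price rise at least at the relative rate $c$. The battery power therefore crosses the range beyond $P_c$ within a short distance. We show that over this distance the convexity of the loss in force outweighs its concavity in kinetic energy.

### B. Optimality condition

The sign $+$ refers to discharging and the upper EM limit, and $-$ to charging and the lower EM limit. For each sign, define the following from the vehicle data and the speed band:

- $I$ is the smallest interval containing $\pm P_c$ and the battery powers at that EM limit for all admissible speeds, and $\Delta$ is its length;
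- $\underline\mu$ and $\bar\mu$ are the least and greatest values of $\mu$ on $I$;
- $S$ is the difference between the greatest and least values of $\alpha(\mu)$ at that EM limit.

With $d=d_\pm$ and $P_{\rm air}=cv_{\min}^3/2$, the condition is

$$k\Delta^2<\frac43\left(\frac{v_{\min}\,\underline\mu}{v_{\max}\,\bar\mu}\right)^2\left(dP_{\rm air}-\frac{S}{2\underline\mu}\right).\tag{7}$$

In the limit of a narrow band and efficient components, it allows a peak loss of $(\sqrt{P_A}+\sqrt{4P_{\rm air}/3})^2$. For charging we also require

$$I\subset(-\infty,0),\qquad |P_{M\min}|\ge cv_r^3,\qquad P_{M\min}\ell(e)<ce+\gamma_i\ \text{ for all admissible }e.\tag{8}$$

The last inequality says that the EM alone can slow the vehicle. Call an electric step *quiet* if $|P_B|<P_c$ and the EM is at neither limit.

**Proposition 1.** *Given a vehicle and a speed band satisfying 1) and 2), there is $h_0>0$, independent of the route, the deadline and the engine schedule, with the following property. For $h\le h_0$, a KKT point of (1) is a global minimizer if:*

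*a) Each engine-on step has $kP_B^2\le P_A$, or has $kP_B^2\le P_A+a_0/a_1$ with the EGU below its upper limit.*

*b) For each electric interval in which $P_B>P_c$ occurs, (7) holds with sign $+$, and the interval ends at a prescribed speed or with a quiet step.*

*c) For each electric interval in which $P_B<-P_c$ occurs, (7) holds with sign $-$, (8) holds on the interval, and its first step is quiet.*

Under the condition of [5], parts b) and c) are void. Part a) is the engine-on condition of [5], with the spare EGU power used in its proof made explicit.

*Proof.* We first study an auxiliary problem on a *block* of electric steps $i_0\le i<i_1$. Fix a sign for which (7) holds. Let $\phi_\pm(Q)=\phi(Q)$ if $\pm Q\ge0$, and $\phi_\pm(Q)=Q$ otherwise. This function is convex and at most $\phi$.

Take $\epsilon>0$, numbers $|\tau_i|\le\bar\tau$, and a value $\mu^\circ$ in the admissible range of $\mu$ with $\pm(\mu^\circ-1)>0$ and $\alpha(\mu^\circ)\ge-2\epsilon$. Put $p^\circ=d\mu^\circ$. The block problem minimizes

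$$\Phi=h\sum_{i=i_0}^{i_1-1}\Big[y(e_i)\big(\phi_\pm(Q_i)+\alpha(\mu^\circ)+\epsilon\big)+\tau_ie_i\Big]+\pi_0e_{i_0}-\pi_1e_{i_1}$$

subject to (1e), the EM limits and the speed band. For sign $+$, assume that $\pi_1\le p^\circ$ or that $e_{i_1}$ is prescribed. For sign $-$, assume $\pi_0\ge p^\circ$ and (8).

Relations (3), (4) and (6) apply to $\Phi$ with $\omega_i=1$, $\mu_i=\phi_\pm'(Q_i)$, $p_{i_0-1}=\pi_0$, $q_{i_1}=\pi_1$ and

$$A_i=\epsilon+\alpha(\mu^\circ)-\alpha(\mu_i).$$

Parts 1)–4) below show that every stationary point of $\Phi$ is a global minimizer when $h,\epsilon,\bar\tau$ are small. The symbol $o(1)$ refers to these three parameters tending to zero. All estimates are uniform in the block and in $\mu^\circ$.

*1) The price rises on heavy steps:* Let $\mu^\circ\pm\bar w$ be the extreme admissible value of $\mu$. For $0\le w\le\bar w$ put

$$\psi(w)=\alpha(\mu^\circ\pm w)-\alpha(\mu^\circ),\qquad S'=S+\epsilon+\bar\tau v_{\max}^3,$$

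$$\Omega(w)=\psi(w)-S'+2dP_{\rm air}\cdot\begin{cases}\mu^\circ+w&\text{for sign }+,\\ \underline\mu&\text{for sign }-.\end{cases}$$

Both $\psi$ and $\Omega$ are convex and increasing. Moreover,

$$\bar w\le\bar\mu-\underline\mu+o(1)=2k\Delta\underline\mu\bar\mu+o(1),\qquad \Omega(0)\ge2d\underline\mu P_{\rm air}-S-o(1).$$

By (7), $\Omega(0)$ stays positive and bounded away from zero, and for a fixed $\rho<1$,

$$\frac{v_{\max}^2}{v_{\min}^2}\cdot\frac{3\bar w^2}{8k\underline\mu^3\,\Omega(0)}\le\rho.\tag{9}$$

At a stationary point, call a step *heavy* if $\pm(p_i-p^\circ)>0$, and put $w_i=|p_i-p^\circ|/d$. A heavy step has $\pm z_i>0$. Indeed, for sign $+$, (3) and assumption 2) keep $p_i$ a fixed distance below $p^\circ$ when $z_i\le0$. For sign $-$, $z_i\ge0$ gives $p_i\ge d>p^\circ$.

By (3), a heavy step either has $\mu_i=p_i/d$ or lies at the EM limit with $\pm(p_i/d-\mu_i)>0$. In both cases $\pm Q_i>0$. If $w_i\le\bar w$, then (2) and the definition of $S$ give

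$$\psi(w_i)-S\le\alpha(\mu_i)-\alpha(\mu^\circ)\le\psi(w_i),\qquad |Q_i-P_A|\le\psi'(w_i).\tag{10}$$

Then (4) yields

$$v_i^3(p_i-q_i)/h\ \ge\ cp_iv_i^3+\psi(w_i)-S'\ \ge\ \Omega(w_i).\tag{11}$$

If $w_i>\bar w$, the step is at the EM limit and $\alpha(\mu_i)-\alpha(\mu^\circ)\ge-S$. The left side of (11) is then at least $\Omega(0)$. For sign $-$, this uses $cp_i+\xi_i^-|P_{M\min}|/v_r^3\ge cd\mu_i$, which follows from (3) and (8). Thus $q_i<p_i$ on every heavy step.

Two consequences are needed.

**(F+)** For sign $+$, a step with $q_i>p^\circ$ is heavy. Otherwise (4) gives $p^\circ-O(h)\le p_i\le p^\circ$. Then $z_i>0$ and $\alpha(\mu_i)-\alpha(\mu^\circ)\ge-S-O(h)$. Now (4) gives $p_i>q_i$, a contradiction.

**(F−)** For sign $-$, a heavy step has $p_i>0$. Otherwise it is at the EM limit, and (8) gives $e_i>e_{i+1}$. The lower speed limit is then inactive at node $i$, so $p_{i-1}\le q_i<p_i=0$, which is impossible.

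*2) Second variation:* Suppose that a stationary point is not a local minimizer, and take points of smaller value converging to it. By (6), each has $\eta:=\max_{i_0\le i<i_1}|u_i|>0$, and every nonnegative term in (6) is $O(\eta^2)$. Divide the deviations by $\eta$ and pass to a subsequence. This gives a limit $u\ne0$, and limits $\delta Q_i$ on the heavy steps, such that

$$\sum_{\rm heavy}\frac{h\phi''(Q_i)\,\delta Q_i^2}{v_i}+\sum_{i=i_0}^{i_1-1}\frac{3hA_iu_i^2}{v_i^5}\le0.\tag{12}$$

Furthermore, $u_i=0$ wherever $p_{i-1}\ne q_i$. Heavy steps have $p_i>0$ and therefore satisfy

$$u_{i+1}=(1-h\kappa_i)u_i+\frac{h\,\delta Q_i}{dv_i},\qquad \kappa_i=c+\frac{Q_i-P_A}{dv_i^3}.\tag{13}$$

If a heavy step has $\xi_i^\pm>0$, its force follows the EM limit to first order, so $u_{i+1}=(1+O(h))u_i$.

Call a step $j$ *critical* if $u_j\ne0$ and $\alpha(\mu_j)>\alpha(\mu^\circ)$. Since $\pm(\mu_j-1)\ge0$, a critical step has $\pm(\mu_j-\mu^\circ)>0$ and is heavy. We cover the critical steps by disjoint *runs* of heavy steps.

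For sign $+$, start at the first uncovered critical step $j$ and move forward. At each node with $u_i\neq0$ we have $q_i=p_{i-1}$, so (F+) makes the next step heavy. The condition at $i_1$ ensures that we reach a node $n\le i_1$ with $u_n=0$. Stop at the first such node. The run is $j,\dots,n-1$.

For sign $-$, start at the last uncovered critical step $j$ and move backward. While $u_i\ne0$, we have $p_{i-1}=q_i<p_i<p^\circ$. Since $\pi_0\ge p^\circ$, we reach a node $n\ge i_0$ with $u_n=0$, and stop there. The run is $n,\dots,j$.

In either case, the step of the run adjacent to node $n$ joins a zero and a nonzero value of $u$. It therefore has $\xi^\pm=0$ and $w\le\bar w$. The $w_i$ increase towards that step, so (10) and (11) hold on the entire run.

*3) Estimate on a run:* The numbers $\delta w_i=(p_i-q_i)/d$ are $O(h)$. They are the lengths of adjacent intervals having the $w_i$ as endpoints. By (10) and (11),

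$$\frac h{v_i^3}\le\frac{d\,\delta w_i}{\Omega(w_i)},\qquad \pm h\kappa_i\le\frac{\Omega'(w_i)}{\Omega(w_i)}\,\delta w_i.\tag{14}$$

For sign $+$, the second bound uses that

$$\frac{cdv^3+\psi'(w)}{(\mu^\circ+w)cdv^3+\psi(w)-S'}$$

decreases in $v\ge v_{\min}$, because $\psi(w)\le w\psi'(w)$.

Solve (13) starting from $u_n=0$. By (14), the logarithms of the resulting products are bounded by Riemann sums of $\Omega'/\Omega$, up to $o(1)$. Summing over steps $l$ of the run,

$$|u_i|\le(1+o(1))\sum_{w_l\ge w_i}\frac{\Omega(w_l)}{\Omega(w_i)}\,\frac{h|\delta Q_l|}{dv_l}.$$

Apply the Cauchy–Schwarz inequality, the first bound of (14), and $\phi''(Q_l)\ge2k\underline\mu^3-o(1)$. This gives

$$\sum_{\rm run}\frac{3h\psi(w_i)u_i^2}{v_i^5}\le\left(\frac{v_{\max}^2}{v_{\min}^2}\frac{H}{2k\underline\mu^3}+o(1)\right)\sum_{\rm run}\frac{h\phi''(Q_i)\,\delta Q_i^2}{v_i},\tag{15}$$

where

$$H=\int_0^{\bar w}\Omega(w')\int_0^{w'}\frac{3\psi(w)}{\Omega(w)^3}\,dw\,dw'.$$

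To bound $H$, fix $w'$ and put $F(t)=\Omega(tw')/\Omega(0)$ and $s=F(1)-1$. Since $\Omega''\le1/(2k\underline\mu^3)+o(1)$, inequality (9) gives $F'(t)\ge F'(0)\ge s-2/3$. We claim that

$$\int_0^1\frac{2(F-1)}{F^3}\,dt\le\frac1{1+s}.\tag{16}$$

For $s\le2$, the integrand is at most $8/27<1/3$. For $s\ge2$, taking $F$ as the integration variable bounds the integral by

$$\frac{s^2}{(s-2/3)(1+s)^2}\le\frac1{1+s}.$$

Since $\psi\le\Omega-\Omega(0)$, (16) bounds the inner integral of $H$ by $3w'/(2\Omega(0)\Omega(w'))$. Hence $H\le3\bar w^2/(4\Omega(0))$, and by (9) the factor in (15) is at most $\rho+o(1)<1$.

On runs we have $A_i\ge\epsilon-\psi(w_i)$, and on all other steps with $u_i\ne0$ we have $A_i\ge\epsilon$. The left side of (12) is therefore at least $3h\epsilon\sum u_i^2/v_i^5>0$, a contradiction. Every stationary point of $\Phi$ is thus a local minimizer.

*4) From local to global:* We have $y\phi_\pm(Q)=\max_\mu\{\mu D(z)-\alpha(\mu)y\}$ over a compact range of positive $\mu$. For large $M$, the function $\Phi(\cdot)+M\|\cdot-x\|^2$ is therefore strictly convex. Its minimizer $T(x)$ on the block polytope is continuous in $x$. The map $T$ fixes exactly the stationary points and strictly decreases $\Phi$ elsewhere.

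Suppose that $x$ is stationary and that a global minimizer $x'$ has a smaller value. Let $\beta$ be the least level at which $x$ and $x'$ lie in one component $\Gamma$ of $\{\Phi\le\beta\}$. This level exists because a decreasing intersection of compact connected sets is connected.

The stationary points of value $\beta$ in $\Gamma$ form a closed set. This set is also open in $\Gamma$: its points are local minimizers, so nearby points of $\Gamma$ are local minimizers of the same value. It omits $x'$ and is therefore empty. Then $T(\Gamma)$ is compact and connected, contains $x$ and $x'$, and lies strictly below level $\beta$. This contradicts the choice of $\beta$.

Now fix $h_0,\epsilon_0,\bar\tau$ so that parts 1)–4) hold for $h\le h_0$ and $\epsilon\le\epsilon_0$, and so that $\epsilon_0\le\bar\tau v_{\min}^3/2$.

*5) Covering the KKT point by blocks:* By a), $A_i\ge0$ on engine-on steps, since $\nu_i\le a_1$ when the EGU is below its upper limit. Call an electric step with $A_i<0$ a *seed*. It has $\omega_i>0$ and $|P_{B,i}|>P_c$.

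Choose $\epsilon\le\epsilon_0$ with $\alpha(\mu_i)<-2\epsilon$ on all quiet steps. For a seed with multiplier $\omega$, define $\mu^\circ$ between $1$ and the seed's $\mu_i$ by $\alpha(\mu^\circ)=\lambda/\omega-2\epsilon$.

From the first uncovered discharging seed, extend a block forward over electric steps as long as $p_i>\omega p^\circ$. On this block $\omega_i=\omega$, by induction. A discharging step $i-1$ gives $E_i<E_{\max}$, hence $\omega_i\le\omega$ by (5). Then (3) forces step $i$ to discharge, so $E_i>E_{\min}$ and $\omega_i=\omega$.

By (3), the block contains no quiet step. By b), it either ends at a prescribed speed or is followed by an electric step with $p_{i_1}\le\omega p^\circ$. In the latter case $q_{i_1}\le\omega p^\circ$ as well. Otherwise (4) would give $p_{i_1}\ge\omega(p^\circ-O(h))$, the same induction step would give $z_{i_1}>0$ and $\omega_{i_1}=\omega$, and (F+) would be contradicted. Set $\pi_0=q_{i_0}/\omega$ and $\pi_1=p^\circ$.

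From the last uncovered charging seed, extend a block backward over electric steps as long as $p_i<\omega p^\circ$. A charging step $i$ with $\omega_i=\omega$ has $E_i<E_{i+1}\le E_{\max}$, so $\omega_{i-1}\ge\omega$. If step $i-1$ belongs to the block, it also charges, so $E_i>E_{\min}$ and $\omega_{i-1}=\omega$. The block again contains no quiet step, so c) gives $p_{i_0-1}\ge\omega p^\circ>q_{i_0}$. Set $\pi_0=p^\circ$ and $\pi_1=p_{i_1-1}/\omega$.

The blocks are disjoint. With $\tau_i=-\epsilon/v_i^3$, the KKT point is stationary for each block function, and so minimizes it. Since $\phi_\pm\le\phi$, the part of (6) belonging to a block is at least

$$\epsilon h\omega\sum_{\rm block}B(\tilde e_i,e_i).\tag{17}$$

This part consists of the block's steps, its interior nodes, and a share of at most one end-node term. The share is $(p_{i_1-1}-\omega p^\circ)u_{i_1}$ for discharging and $(\omega p^\circ-q_{i_0})u_{i_0}$ for charging.

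A node is shared twice only when a discharging block directly precedes a charging block. The first block then has the larger value of $\omega p^\circ$, by (5), so the two shares do not exceed the node term. All remaining terms of (6) are nonnegative, and the KKT point minimizes $L$. $\square$

### C. Sharpness

**Proposition 2.** *If $4/3$ in (7) is replaced by any $\theta>4/3$, Proposition 1 fails for discharging. There are instances with arbitrarily small $h$ in which a KKT point satisfies the modified hypotheses and is not a local minimizer.*

*Proof.* Fix $k$, $P_A$, $D$ and a speed $v=v_r$ satisfying 2), and take $4/3<\theta'<\theta$. Choose the EM limit to give battery power $P_c+\Delta$ at speed $v$, where $k\Delta^2=\theta'd_+P_{\rm air}$. For small $c$ and a sufficiently narrow band around $v$, the modified condition holds. Make the deadline and all other limits inactive.

Let $\mu_c=1/(1-2kP_c)$ and $a_B=a_1/\mu_c$. The engine runs only on step $0$, with $P_{B,0}=P_c$ and a small $g_0>0$. Put $\Omega(\mu)=2d_+P_{\rm air}\mu+\alpha(\mu)$. Define the electric steps by

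$$\mu_0=\mu_c,\qquad d_+v^3(\mu_i-\mu_{i-1})=h\,\Omega(\mu_i),$$

taking the root near $\mu_{i-1}$ and continuing while $P_{B,i}<P_c+\Delta$. Choose $\gamma_i$ so that the speed stays equal to $v$ without braking. By (3) and (4), this is a KKT point with $\lambda=0$, $\omega_i=a_B$ and $p_i=a_Bd_+\mu_i$.

Write $w=\mu-\mu_c$, let $\bar w$ correspond to $P_c+\Delta$, and put $U=1-w^2/\bar w^2$. Perturb the kinetic energies in the direction $u_i=U(\mu_i)/\Omega(\mu_i)$ for $0<i<N$. Keep $f_0$ fixed and keep (1c)–(1e) as equalities. Small perturbations are feasible, and the second variation of $J/a_B$ is the form in (12), summed over the electric steps with $A_i=-\alpha(\mu_i)$. As $h\to0$, it tends to

$$\frac{d_+}{v^2}\left(\int_0^{\bar w}\frac{\phi''\,U'^2}{\Omega}\,dw-\int_0^{\bar w}\frac{3\alpha U^2}{\Omega^3}\,dw\right).$$

Let $c\to0$, and put $s=\alpha'(\mu_c)>0$ and $W=2d_+P_{\rm air}\mu_c$. Then $\bar w$ has order $\sqrt c$, $W$ has order $c$, and uniformly $\alpha\sim sw$ and $\Omega\sim W+sw$. The first integral is asymptotic to $4k\mu_c^3/(s\bar w^2)$ and the second to $3/(2Ws)$. Since $\bar w\sim2k\Delta\mu_c^2$, the ratio of the second to the first tends to $3\theta'/4>1$. The second variation is therefore negative for small $c$ and all sufficiently small $h$. $\square$

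For $0<\theta'<4/3$, the same construction gives a global minimizer, by Proposition 1. The relaxation of [5] has a strictly smaller value there, because increasing the time per unit distance saves battery energy wherever $\alpha(\mu_i)>0$. Proposition 1 thus covers instances in which that relaxation is inexact.

## IV. SOLUTION BY CONVEX OPTIMIZATION

### A. Convex modeling

This section uses the following a priori assumptions:

3) Condition (7) holds with sign $+$, and $P_B>-P_c$ at every admissible electric operating point.
4) The speed is prescribed at each engine start. This is void if the engine is never restarted.
5) On engine-on steps, the battery limits imply $kP_B^2\le P_A+a_0/a_1$, and the EGU limit exceeds the largest demand that (1d) can place on it.

Fix $K>0$ larger than every admissible value of $\alpha(\mu)$. Given a profile $\bar e$ in the speed band, replace (1c) on electric steps by

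$$E_{i+1}\le E_i-h\big(y(e_i)\phi(Q_i)+KB(e_i,\bar e_i)\big).\tag{18}$$

This implies (1c) and agrees with it at $e=\bar e$. It is a convex constraint, since

$$y\phi(Q)+Ky=\max_\mu\{\mu D(z)+(K-\alpha(\mu))y\},$$

where $\mu$ ranges over its admissible values.

On engine-on steps, replace $y(e_i)$ by a variable $y_i\ge y(e_i)$, as in [5]. Lowering $y_i$ to $y(e_i)$ raises the demand in (1d) by at most $(y_i-y(e_i))a_0/a_1$. By 5), the EGU can supply this without increasing the cost. We therefore always take a solution with $y_i=y(e_i)$.

The resulting problem can be written as a second-order cone program by also using $y_i$, $f_i$ and (1d) on electric steps. Nothing is lost, because the least value of $f_i+Ky_i$ is convex in $y_i$ and has derivative $K-\alpha(\mu)>0$ at $y(e_i)$. We solve this program repeatedly, taking each solution as the next $\bar e$.

### B. Convergence

**Proposition 3.** *Assume 1)–5) and $h\le h_0$. Suppose that the first convex problem has a feasible point at which the deadline, battery-energy and power-balance inequalities are strict. Then all iterates are feasible for (1), and their costs satisfy*

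$$J^{(j+1)}-J^*\le\left(1-\frac1{CN}\right)\big(J^{(j)}-J^*\big),\qquad j\ge1,$$

*where $J^*$ is the global minimum of (1), and $C$ depends only on the vehicle, the speed band and $K$.*

*Proof.* Let $x$ solve the convex problem built at $\bar e$. It is feasible for (1) and for the next convex problem.

Strict feasibility is also inherited. Move slightly from $x$ towards a strictly feasible point of the current problem, reaching $\tilde x$. The current inequalities are strict there. For a small move we have $B(\tilde e_i,e_i)\le B(\tilde e_i,\bar e_i)$ for all $i$, so the next inequalities are strict too.

Consequently multipliers exist. The point $x$ minimizes

$$L(\tilde x)+hK\sum\omega_iB(\tilde e_i,\bar e_i)\tag{19}$$

over $\mathcal X$, and the minimum equals $J(x)$. Here and below, sums run over electric steps. Put $V=h\sum\omega_i(e_i-\bar e_i)^2$. The constants $C_1,C_2,\dots$ have the same dependence as $C$.

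*1) Decrease in cost:* Let $\bar x$ be the preceding iterate. Expansion (6) applies to (19), with $A_i$ increased by $K\omega_i$ on electric steps. By 5), $A_i\ge0$ on the other steps. Since $K-\alpha(\mu)$ is bounded below by a positive constant,

$$J(\bar x)\ge L(\bar x)\ge J(x)+V/C_1.\tag{20}$$

*2) Distance to the optimal cost:* The point $x$ is stationary for $L$ with the extra linear terms of Section III-A, where $\tau_i=K(y'(e_i)-y'(\bar e_i))$. By 2) and 3), we can fix $\epsilon\le\epsilon_0$ with $\alpha(\mu)<-2\epsilon$ whenever $z\le0$.

Repeat part 5) of the proof of Proposition 1, taking as seeds all electric steps with $A_i<\epsilon\omega_i$. Only discharging blocks arise, and assumption 4) supplies their end condition. The argument that $\omega_i$ is constant on a block is unchanged, since the added term in (18) only lowers $E_{i+1}$.

Suppose first that $\omega_i|\tau_i|\le\omega\bar\tau/2$ on a block and on the electric step directly following it, if there is one. The block then satisfies (17), using the coefficients $\tau_i-\epsilon/v_i^3$ in $\Phi$.

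Otherwise one of these steps has $\omega_i|\tau_i|>\omega\bar\tau/2$. Since $\omega_i\le\omega$, this implies $\omega\le4\omega_i\tau_i^2/\bar\tau^2$. The block falls short of (17) by at most $C_2Nh\omega$, since $\alpha$ and $B$ are bounded. Each step is used in this way for at most two blocks. Hence, for all $\tilde x\in\mathcal X$,

$$L(\tilde x)-L(x)\ge h\sum\omega_i\big(\epsilon B(\tilde e_i,e_i)-\tau_iu_i-C_3N\tau_i^2\big)\ge-C_4NV,$$

where we used $B(\tilde e_i,e_i)\ge3u_i^2/(2v_{\max}^5)$. Take $\tilde x$ optimal for (1), so that $L(\tilde x)\le J^*$. Since $J(x)\le L(x)+C_5V$, we obtain

$$J(x)-J^*\le C_6NV.$$

Together with (20), this gives $J(x)-J^*\le C_1C_6N\,(J(\bar x)-J(x))$, which rearranges to the claim. $\square$

Thus $O(N\log(1/\varepsilon))$ convex problems reduce the initial cost gap by a factor $\varepsilon$.

## V. NUMERICAL EXAMPLE

We evaluate (7), in physical units, for an illustrative bus with $P_A=7$ kW, $k=3\times10^{-4}\ \mathrm{kW}^{-1}$, $b=0$, $d_+=1.1$ and $d_-=0.9$. The product of air density, drag coefficient and frontal area is $6.25$ kg/m. The speed band is $70\pm10$ km/h, as in [5]. Then $P_{\rm air}=14.5$ kW and $P_c=153$ kW.

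TABLE I. EVALUATION OF CONDITION (7).

| | Discharging | Charging |
|---|---|---|
| Peak battery power | 320 kW | −300 kW |
| $\underline\mu,\ \bar\mu$ | 1.101, 1.238 | 0.847, 0.916 |
| $S$ | 2.8 kW | 1.3 kW |
| Left side of (7) | 8.39 kW | 6.50 kW |
| Right side of (7) | 8.68 kW | 7.87 kW |
| Peak loss | 30.7 kW | 27.0 kW |
| Engine-off loss allowed by [5] | 7 kW | 7 kW |

Condition (7) holds in both directions, with about twice the battery power and four times the loss admitted by [5]. The table checks only this condition. We have not computed $h_0$ for the example.

## VI. CONCLUSION

Aerodynamic drag extends the range in which forward simulation can be solved globally beyond the range in which its usual relaxation is tight. Under the assumptions of Proposition 1, KKT points remain globally optimal up to the loss bound (7), whose constant is sharp for discharging. Under assumptions 3)–5), second-order cone programs approach the optimum at a linear rate.

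For heavy charging, and for engine restarts at a free speed, the result is a test on a computed point. An a priori convergence guarantee for these cases remains open.
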